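\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem{Corollary}{{\bf Corollary}}
\newtheorem{Definition}{{\bf Definition}}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Statistical Learning Theory of Quasi-Regular\\ and Singular Cases at Varying Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a singular learning machine, the Bayes generalization and training errors usually depend on the inverse temperature $\beta$. Yamada and Watanabe found an exception, the quasi-regular case, where for every fixed $\beta$ the real log canonical threshold and the singular fluctuation have a common value $g/2$ and the two errors are $\pm g/(2n)$. In this paper we let $\beta$ depend on the sample size $n$ and determine how far this law extends. On a box of parameters it holds throughout the range $n^{-1/2}\ll\beta\ll\log\log n$, and neither end can be improved. At $\beta=\tau\log\log n$ we obtain the exact coefficient that replaces $g/2$. The low temperature results follow from a theorem on general analytic singular models. Whenever $\beta\to\infty$, the two errors are symmetric, and Bayes estimation becomes an explicit penalized projection. It passes to the maximum likelihood method through at most two scales, $\log\log n$ and $\log n$.
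\end{abstract}

\section{Introduction}

Neural networks, mixtures and other hierarchical models represent one distribution by many parameters, so that the classical normal approximation of the posterior is unavailable. Watanabe \cite{Book,States} proved that, for a fixed inverse temperature $\beta$, their generalization and training errors satisfy
\begin{equation}\label{eq:fixed}
n\EE[G_n]\to\frac{\lambda-\nu}{\beta}+\nu,\qquad
n\EE[T_n]\to\frac{\lambda-\nu}{\beta}-\nu,
\end{equation}
where $\lambda$ is the real log canonical threshold and $\nu=\nu(\beta)$ is the singular fluctuation. Yamada and Watanabe \cite{YW} studied the quasi-regular case, in which the Kullback-Leibler distance is comparable to a sum of $g$ squared products of disjoint variables. Their main theorem states that $\lambda=\nu=g/2$, hence
\begin{equation}\label{eq:YW}
n\EE[G_n]\to g/2,\qquad n\EE[T_n]\to -g/2 .
\end{equation}
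These limits do not contain $\beta$. Nevertheless, as is remarked in \cite{YW}, they are in general false for the maximum likelihood method, which corresponds to $\beta=\infty$. Thus eq.(\ref{eq:YW}) must break down along some sequences $\beta=\beta_n$, and the theory for fixed $\beta$ does not tell us where.

Several related problems have been studied. The maximum likelihood method is described by the maximum of a Gaussian process on a cone \cite{DG,Fukumizu,Book}. The value $\beta=1/\log n$ is used to estimate the free energy \cite{WBIC,Imai}, and the dependence on $\beta$ has been interpreted thermodynamically \cite{Plummer}. The insensitivity of prediction to the temperature, under posterior concentration, is examined in \cite{MFFK}. At $\beta=1$, Kariya \cite{Kariya} recently computed corrections of order $1/\log n$ to the functional variance of product and mixture models. To our knowledge, the coefficients of the errors of singular models between fixed $\beta$ and $\beta=\infty$ have not been obtained.

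In this paper we prove that the theorem of \cite{YW} holds, on a box of parameters, for
\[
n^{-1/2}\ll\beta_n\ll\log\log n ,
\]
where $a_n\ll b_n$ means $a_n/b_n\to0$. For Gaussian regression models with a nonconstant tangent space, such as the first example of \cite{YW}, this range is also necessary. We then remove quasi-regularity altogether at low temperature. For general analytic singular models and every sequence $\beta_n\to\infty$, we prove the symmetry of the two errors and identify all their limit coefficients.

\section{Framework of Bayes Learning}

This section fixes the notation and collects the known results that we use. The relation $A\asymp B$ means that $A/B$ lies between two positive constants.

\subsection{Errors and Assumptions}

Let $X,X_1,\dots,X_n$ be independent with density $q(x)$. Let $p(x|w)$, $w\in W\subset\RR^d$, be a model with the same support as $q$, and let $\varphi$ be a prior. We write $\varphi(B)$ for the prior mass of a set $B$, and put
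\[
f(x,w)=\log\frac{q(x)}{p(x|w)},\qquad K(w)=\EE_X[f(X,w)],\qquad W_0=\{K=0\}.
\]
For $\beta=\beta_n\in(0,\infty)$, the symbols $\EE_w$ and $\Var_w$ refer to the posterior, whose density is proportional to $\varphi(w)\prod_i p(X_i|w)^\beta$. With $\ell(x)=-\log\EE_w[e^{-f(x,w)}]$, the two errors and the functional variance are
\[
G_n=\EE_X[\ell(X)],\qquad T_n=\frac1n\sum_{i=1}^n\ell(X_i),\qquad
V_n=\sum_{i=1}^n\Var_w[f(X_i,w)].
\]
We assume the following throughout.

\begin{itemize}
\item[(A1)] $W$ is compact, is the closure of its interior, and is defined by finitely many analytic inequalities. The prior is the product of a nonnegative analytic function and a positive $C^\infty$ function, and is positive almost everywhere on $W$. The set $W_0$ is nonempty and has measure zero.
\item[(A2)] $f(x,\cdot)$ is holomorphic on a fixed complex neighborhood $W^*$ of $W$. The function $M(x)=\sup_{W^*}|f(x,w)|$ has all moments under $q$, and for some $t>0$,
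\[
\int M(x)^4\sup_{K(w)\le t}p(x|w)\,dx<\infty .
\]
\end{itemize}
These are the conditions of \cite{States} with higher moments. For example, (A2) holds for Gaussian regression with inputs in a compact set and an analytic regression function.

\subsection{Birational Invariants and the Standard Form}

The largest pole of $\int K(w)^z\varphi(w)dw$ is denoted by $-\lambda$, and its order by $m$. We put
\[
\nu_n=\frac{\beta_n}{2}\EE[V_n],\qquad \omega_n=n^{-\lambda}(\log n)^{m-1}.
\]
For fixed $\beta$, the singular fluctuation is $\nu=\lim\nu_n$. The norm and the inner product of $H=L^2(q)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

\begin{Theorem}\label{Th:standard}
There are $t_0>0$, a finite disjoint union $Y$ of cubes $[0,b]^d$, and an analytic map $\pi:Y\to W$ whose image contains $\{K\le t_0\}$, with the following properties. On each cube there are multi-indices $k,l$ such that
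\[
K(\pi(y))=y^{2k},\qquad f(x,\pi(y))=y^k a(x,y),
\]
and $\varphi(B)\asymp\int_{\pi^{-1}(B)}y^l dy$ for Borel sets $B\subset\{K\le t_0\}$. The function $a$ is analytic in $y$, and $\|a(\cdot,y)\|^2=2$ if $y^k=0$. Moreover,
\[
\Vol(t):=\varphi(K\le t)\asymp t^\lambda(\log(1/t))^{m-1}\qquad(t\to0).
\]
\end{Theorem}
(Proof) See \cite[Chapters 4, 6, 7]{Book} and \cite[Section 4.3]{States}. (Q.E.D.)
\vskip3mm

Cauchy's estimates give $|a|\le CM$ on a complex neighborhood of each cube. Also $a(\cdot,y)\ne0$ for every $y$, because $\EE_X[a]=y^k$. Consequently
\begin{equation}\label{eq:basic}
|f(x,w)|\le CM(x)\sqrt{K(w)},\qquad \|f\|^2\asymp K,\qquad
\|f\|^2/K\to2\quad(K\to0).
\end{equation}
Let $\Theta\subset H$ be the compact set formed by the functions $-a(\cdot,y)/\|a(\cdot,y)\|$ with $y\in Y$, and $-f(\cdot,w)/\|f(\cdot,w)\|$ with $K(w)\ge t_0$. For real $t>0$ define
\[
h_t(w)=-\sqrt t\,f(\cdot,w),\qquad
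\xi_n(h)=\frac1{\sqrt n}\sum_{i=1}^n\{h(X_i)-\EE_X[h(X)]\}.
\]
Each $h_t(w)$ lies in the cone over $\Theta$, and the posterior density is proportional to
\begin{equation}\label{eq:post}
\exp\bigl(\beta\{\xi_n(h_n(w))-nK(w)\}\bigr)\varphi(w).
\end{equation}

Up to continuous scalar factors, the elements of $\Theta$ are given by finitely many power series whose terms are bounded by $CM(x)$ times a geometric sequence. Applying the central limit theorem and the Marcinkiewicz--Zygmund inequality term by term gives two standard facts (compare \cite[Chapter 5]{Book}). First, $\xi_n$ converges in law in $C(\Theta)$ to a centered Gaussian process $\xi$ whose covariance is the covariance under $q$. Second,
\[
S_n=\max_{j\le3}\ \sup_{\theta_1,\dots,\theta_j\in\Theta}|\xi_n(\theta_1\cdots\theta_j)|
\]
is bounded in every $L^p$. We extend $\xi$ homogeneously to the cone over $\Theta$. By continuity and separability, $\xi_n$ and $\xi$ respect all linear relations in this cone outside a single null set.

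\subsection{Quasi-Regular Cases}

\begin{Definition}{\bf (Yamada and Watanabe \cite{YW})}
Let $B_1,\dots,B_g$ be a partition of $\{1,\dots,d\}$ into nonempty blocks, and let $u_j(w)=\prod_{i\in B_j}w_i$. The pair $(q,p)$ is quasi-regular if the origin is interior to $W$ and $K(w)\asymp|u(w)|^2$ on $W$.
\end{Definition}

A set $\prod_i[-r_i,r_i]$ is called a centered box. A Gaussian regression model is one of the form
\[
p(x,y|w)=\frac{r(x)}{\sqrt{2\pi}}\exp\Bigl(-\frac12(y-R(x,w))^2\Bigr).
\]

\section{Main Results}

We first name the property under study and the geometric objects that decide it.

\begin{Definition}
We say that the symmetry holds along $(\beta_n)$ with coefficient $\gamma$ if
\[
n\EE[G_n]\to\gamma,\qquad n\EE[T_n]\to-\gamma,\qquad n\EE|G_n+T_n|\to0,
\]
and if, in addition, $\nu_n\to\gamma$ provided that $\beta_n=O(n^{1/2-c})$ for some $c>0$.
\end{Definition}

\begin{Definition}
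For $w\in W_0$, let $L_w$ be the set of limit points in $H$ of the sequences $h_n(w_n)$ with $w_n\to w$. The tangent cone of the model is $\CC=\bigcup_{w\in W_0}L_w$.
\end{Definition}

The elements of $\CC$ have mean zero, so the covariance of $\xi$ on $\CC$ is the inner product of $H$. In a quasi-regular case, $L_0$ is a $g$-dimensional linear space, and so is every $L_w$ if $W$ is a centered box (Lemma \ref{Le:division}). We then put $P_w\xi=\sum_j\xi(e_j)e_j$, where $(e_j)$ is an orthonormal basis of $L_w$. The number of nonzero coordinates of $w$ is denoted by $|w|_0$.

\begin{Theorem}{\bf (Main Theorem).}\label{Th:main}
Let $(q,p)$ be quasi-regular and let $\varphi>0$ on $W$.

\noindent{\rm(1)} Assume $\beta_n\ll\log\log n$. Assume also either that $\inf\beta_n>0$, or that $W$ is a centered box and $\beta_n\gg n^{-1/2}$. Then the symmetry holds with coefficient $g/2$. In particular,
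\[
\lim_{n\to\infty}\nu_n=\lambda=\frac g2 .
\]
Moreover, $2nG_n$ converges in law to $\chi^2_g$.

\noindent{\rm(2)} Assume that $W$ is a centered box and $\beta_n/\log\log n\to\tau\in(0,\infty]$. Then the symmetry holds with coefficient
\[
\gamma(\tau)=\frac12\EE\|P_{\hat w}\xi\|^2,\qquad
\hat w\in\mathop{\rm argmax}_{w\in W_0}\Bigl\{\frac12\|P_w\xi\|^2-\frac{|w|_0}{\tau}\Bigr\},
\]
where $P_{\hat w}\xi$ is almost surely unique. If all $L_w$ coincide, then $\gamma(\tau)=g/2$. Otherwise $\gamma(\tau)>g/2$ for every $\tau\in(0,\infty]$.

\noindent{\rm(3)} Assume that $W$ is a centered box, that the model is a Gaussian regression, and that $\sqrt n\,\beta_n\to\alpha\in[0,\infty)$. Then
\[
\liminf_{n\to\infty}n\EE[G_n]\ge\frac g2+\frac{g^2}{4\alpha^2},
\]
where the right side is $\infty$ if $\alpha=0$.
\end{Theorem}

Part (1) with constant $\beta_n$ is the theorem of \cite{YW}. All our statements and proofs apply equally to subsequences, so the three parts give the following criterion.

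\begin{Corollary}\label{Co:iff}
Consider a quasi-regular Gaussian regression on a centered box, with $\varphi>0$, in which the spaces $L_w$ do not all coincide. Then eq.(\ref{eq:YW}) holds along $(\beta_n)$ if and only if
\[
n^{-1/2}\ll\beta_n\ll\log\log n .
\]
\end{Corollary}

We now turn to general singular cases. Lemma \ref{Le:local} shows that each $h\in\CC$ has a pair $(\lambda(h),m(h))$ such that, for every sufficiently small $r>0$,
\begin{equation}\label{eq:local}
\varphi\bigl(\|h_n(w)-h\|<r\bigr)\asymp n^{-\lambda(h)}(\log n)^{m(h)-1}\qquad(n\to\infty).
\end{equation}
Only finitely many pairs occur, and they can be read from a resolution of singularities.

\begin{Theorem}\label{Th:general}
Assume only {\rm(A1)} and {\rm(A2)}. Let $\beta_n\to\infty$, and suppose that the limits
\[
\tau=\lim\frac{\beta_n}{\log\log n},\qquad \sigma=\lim\frac{\beta_n}{\log n}
\]
exist in $[0,\infty]$. With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, define
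\[
I(h)=\begin{cases}(m-m(h))/\tau&\mbox{if }\lambda(h)=\lambda,\\
(\lambda(h)-\lambda)/\sigma&\mbox{if }\lambda(h)>\lambda.\end{cases}
\]
Then the function
\[
\Gamma(h)=\xi(h)-\frac12\|h\|^2-I(h)
\]
has almost surely a unique maximizer $\hat h$ in $\CC$. The symmetry holds with coefficient $\frac12\EE\|\hat h\|^2$, and $2nG_n$ converges in law to $\|\hat h\|^2$.
\end{Theorem}

\noindent{\bf Remarks.} (1) The limits $\tau$ and $\sigma$ always exist along subsequences. Hence $n\EE|G_n+T_n|\to0$ for every model satisfying (A1), (A2) and every sequence $\beta_n\to\infty$.\\
(2) If $\beta_n\gg\log n$, then $I=0$, and the coefficient is that of the maximum likelihood method \cite[Chapter 6]{Book}. In a quasi-regular case on a centered box, this already happens for $\beta_n\gg\log\log n$.

\vskip3mm\noindent
{\bf Example.1} The first example of \cite{YW} is the regression function $ax^2+b\tanh(cx)$ with true function zero and $g=2$. Take $x$ uniform on $[-1,1]$ and $W$ a centered box. Then $L_0$ is spanned by $yx^2$ and $yx$, whereas $L_{(0,0,c)}$ is spanned by $yx^2$ and $y\tanh(cx)$ for $c\ne0$. Hence Corollary \ref{Co:iff} applies.

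\vskip3mm\noindent
{\bf Example.2} Let $p(x|w)$ be the normal density on $\RR^2$ with identity covariance and mean $w_1w_2(\cos w_2,\sin w_2)$. Let the prior be uniform on $[-\pi/2,\pi/2]^2$, and let $q(x)=p(x|0)$. Then $g=1$, $\CC$ is a plane, and $L_{(0,w_2)}$ is the line of angle $w_2$. Thus $P_{\hat w}\xi=(\xi_1,\xi_2)$ if $\xi_2^2>2/\tau$, and $P_{\hat w}\xi=(\xi_1,0)$ otherwise, where $\xi_1,\xi_2$ are independent standard normal variables. Therefore
\[
\gamma(\tau)=\frac12+\frac12\Pr\Bigl(\chi_3^2>\frac2\tau\Bigr).
\]

\vskip3mm\noindent
{\bf Example.3} Replace the factor $w_1w_2$ in Example.2 by $w_1w_2^3$. This case is not quasi-regular. The pair $(\lambda(h),m(h))$ is $(1/6,1)$ on the first axis and $(1/2,1)$ elsewhere. Theorem \ref{Th:general} gives the coefficient $\frac12+\frac12\Pr(\chi_3^2>2/(3\sigma))$. Hence the scale $\log n$ also occurs.

\section{Proofs}

We first reduce the errors to the posterior mean of $h_n$, uniformly in the temperature. We then prove Theorem \ref{Th:general}, and lastly the Main Theorem. Put
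\[
N=n\beta,\qquad \eps=N^{-1/2}+n^{-1/2},\qquad \bar h=\EE_w[h_n(w)].
\]
A random variable is $O_*(c_n)$ if its quotient by $c_n$ is bounded in every $L^p$, $p<\infty$.

\subsection{Estimates Uniform in the Temperature}

Theorem \ref{Th:standard} implies $\Vol(st)\le Cs^\lambda\Vol(t)$ for $s\ge1$ and $0<t\le1$. Summing over the sets $\{j\le NK<j+1\}$, we obtain for each $c>0$
\begin{equation}\label{eq:double}
\int e^{-cNK}\varphi\,dw\le C_c\Vol(1/N)\qquad(N\ge1).
\end{equation}

\begin{Lemma}\label{Le:tail}
Let $N\ge1$, $\rho=\sqrt{NK(w)}$ and $|z(w)|\le Z$. Under the probability density proportional to $e^{-\rho^2+z\rho}\varphi$,
\[
\Pr(\rho\ge R)\le Ce^{-R^2/4}\qquad(R\ge4(1+Z)),
\]
and the $p$-th moment of $\rho$ is at most $C_p(1+Z)^p$. The constants do not depend on $N$ or $z$.
\end{Lemma}
(Proof) The normalizing constant is at least $e^{-1-Z}\Vol(1/N)$. For $\rho\ge R\ge4(1+Z)$,
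\[
-\rho^2+Z\rho+1+Z\le-\rho^2/2\le-R^2/4-\rho^2/4 .
\]
Now eq.(\ref{eq:double}) gives the tail bound, and integration gives the moments. (Q.E.D.)
\vskip3mm

By eq.(\ref{eq:post}), the posterior has this form with $Z=C\sqrt\beta S_n$. Let us multiply it by $e^{sf(x,w)}$ or by $e^{s(f(x,w)-K(w))}$, where $|s|\le1+\beta$, and normalize. By eq.(\ref{eq:basic}), this increases $Z$ by at most $C(1+\beta)(1+M(x))/\sqrt N$. Since $(1+\beta)/N\le\eps$, all these tilted posteriors satisfy
\begin{equation}\label{eq:mom}
\EE^{\rm tilt}\bigl[K^{p/2}+|f(x,w)|^p\bigr]\le C_p\,\eps^p(1+S_n+M(x))^{2p}.
\end{equation}
For $x=X$ or $x=X_i$, the right side is $O_*(\eps^p)$. In particular, if $\inf\beta_n>0$, then $\|\bar h\|$ and $\xi_n(\bar h)$ are $O_*(1)$.

The next two lemmas use the cumulant expansion and the removal of one sample, as in \cite{States,CV} for fixed $\beta$; see also \cite{Kariya}.

\begin{Lemma}\label{Le:errors}
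If $\beta_n\gg n^{-1/2}$, then $\delta=\sqrt n\,\eps^2\to0$ and
\[
nG_n=\frac12\|\bar h\|^2+(1+\|\bar h\|)O_*(\delta),\qquad
n(G_n-T_n)=\xi_n(\bar h)+O_*(\delta).
\]
\end{Lemma}
(Proof) Let $\mu_j(x)$ and $\kappa_j(x)$ be the posterior moments and cumulants of $f(x,w)$, so that $\bar h=-\sqrt n\,\mu_1$. Apply Taylor's formula to $s\mapsto-\log\EE_w[e^{-sf}]$ on $[0,1]$. By eq.(\ref{eq:mom}), for $x=X$ or $X_i$ and any $N\ge1$,
\begin{equation}\label{eq:cum}
\ell=\kappa_1-\frac{\kappa_2}2+\frac{\kappa_3}6+O_*(\eps^4).
\end{equation}
The sum of the first three terms equals
\[
\Bigl(\mu_1-\frac{\mu_2}2+\frac{\mu_3}6\Bigr)+\frac{\mu_1^2}2
+\mu_1\Bigl(\frac{\mu_1^2}3-\frac{\mu_2}2\Bigr).
\]
We have $\EE_X[e^{-f}]=1$ and
\[
\Bigl|e^{-f}-1+f-\frac{f^2}2+\frac{f^3}6\Bigr|\le f^4(1+e^{-f}).
\]
Hence $\EE_X[f-f^2/2+f^3/6]=O(K^2)$, by (A2) and eq.(\ref{eq:basic}) for small $K$, and by boundedness elsewhere. Therefore
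\[
G_n=\frac12\|\mu_1\|^2+\|\mu_1\|O_*(\eps^2)+O_*(\eps^4),
\]
which is the first assertion. Eq.(\ref{eq:cum}) also gives
\[
T_n-G_n=n^{-1/2}\xi_n\Bigl(\kappa_1-\frac{\kappa_2}2+\frac{\kappa_3}6\Bigr)+O_*(\eps^4).
\]
For $j=2,3$, the function $\kappa_j$ is a linear combination of posterior averages of products of $j$ functions $f(\cdot,w_i)$. The definition of $S_n$ and eq.(\ref{eq:mom}) give $\xi_n(\kappa_j)=O_*(\eps^j)$. The second assertion follows. (Q.E.D.)

\begin{Lemma}\label{Le:nu}
If $N\to\infty$, $\beta_n=O(n^{1/2-c})$ for some $c>0$, and $\EE[\xi_n(\bar h)]$ is bounded, then $2\nu_n=\EE[\xi_n(\bar h)]+o(1)$.
\end{Lemma}
(Proof) We may take $c<1/2$. Put $D(w)=f(X_n,w)-K(w)$. Let $\EE^s$ be the posterior tilted by $e^{sD}$, $0\le s\le\beta$, and let $v(s)$ be the variance of $D$ under it. The measure $\EE^\beta$ does not depend on $X_n$, so $\EE[\EE^\beta D]=0$. By exchangeability and $(d/ds)\EE^sD=v(s)$,
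\[
\EE[\xi_n(\bar h)]=-n\EE[\EE^0D]=n\int_0^\beta\EE[v(s)]\,ds .
\]
The derivative $v'(s)$ is the third central moment. With $\eta=\eps n^{c/2}$, we have for every $p$
\[
|v'(s)|\le\eta v(s)+R,\qquad
R=\eta^{-p}\sup_s\EE^s|D-\EE^sD|^{p+3}=O_*(\eps^3n^{-pc/2}).
\]
Since $\beta\eta\to0$, Gronwall's inequality gives $|v(s)-v(0)|\le C\beta\eta\,v(0)+C\beta R$. Taking $p$ large, we obtain
\[
\EE[\xi_n(\bar h)]=(1+o(1))N\EE[v(0)]+o(1).
\]
Finally $2\nu_n=N\EE[\Var_wf(X_n,w)]$. By the triangle inequality, its square root differs from $(N\EE[v(0)])^{1/2}$ by at most $(N\EE[\Var_wK])^{1/2}$. This tends to zero, because $N\eps^4\le C(1/N+\beta/n)$. (Q.E.D.)
\vskip3mm

These lemmas give the following reduction.
\begin{itemize}
\item[(R)] Suppose that $\beta_n\gg n^{-1/2}$, and that $(\|\bar h\|^2,\xi_n(\bar h))$ is bounded in $L^2$ and converges in law to a pair $(Z,Z)$. Then the symmetry holds with coefficient $\EE[Z]/2$, and $2nG_n\to Z$ in law.
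\end{itemize}
By eq.(\ref{eq:post}), both $\bar h$ and $\xi_n(\bar h)=\EE_w[\xi_n(h_n)]$ depend on the sample only through $\xi_n\in C(\Theta)$. When we verify the hypothesis of (R), Skorokhod's theorem therefore allows us to assume that $\xi_n\to\xi$ uniformly on $\Theta$, almost surely.

\subsection{General Singular Cases}

By Theorem \ref{Th:standard}, $h_n(\pi(y))=-\sqrt n\,y^ka(\cdot,y)$, and hence
\[
\CC=\{-\rho\,a(\cdot,y)\;;\;\rho\ge0,\ y^k=0\}.
\]
Closed balls of $\CC$ are compact. Every bounded sequence $h_n(w_n)$ has a subsequence converging to a point of $\CC$.

\begin{Lemma}\label{Le:local}
For each $h\in\CC$ there is a pair satisfying eq.(\ref{eq:local}). Only finitely many pairs occur, and the pair of $sh$ is independent of $s>0$. The pair of $0$ is $(\lambda,m)$. For every $h$, either $\lambda(h)>\lambda$, or $\lambda(h)=\lambda$ and $m(h)\le m$.
\end{Lemma}
(Proof) The case $h=0$ follows from $\|h_n\|^2\asymp nK$ and Theorem \ref{Th:standard}. For $y$ with $y^k=0$, let $\lambda_y$ be the minimum of $(l_i+1)/(2k_i)$ over the indices with $y_i=0$ and $k_i>0$, and let $m_y$ be the number of indices attaining it. For a sufficiently small box neighborhood $U$ of $y$ in $Y$, the standard evaluation of a monomial integral \cite[Chapter 4]{Book} gives
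\[
\int_{U\cap\{v^k<t\}}v^l\,dv\sim c_U\,t^{2\lambda_y}(\log(1/t))^{m_y-1}\qquad(t\to0),
\]
with $c_U>0$. Hence, for $0\le\rho_1<\rho_2$, the part of $U$ where $\rho_1<\sqrt n\,v^k<\rho_2$ has mass of exact order $n^{-\lambda_y}(\log n)^{m_y-1}$.

For $h\ne0$, let $Y_h$ be the nonempty compact set on which $y^k=0$ and $-a(\cdot,y)/\sqrt2=h/\|h\|$. Among its points, choose $y$ with the smallest $\lambda_y$, and then with the largest $m_y$. We claim that this is the pair of $h$.

For the lower bound, take a small $U$ around $y$ and a short interval $(\rho_1,\rho_2)$ around $\|h\|/\sqrt2$. For the upper bound, cover $Y_h$ by the relative interiors of finitely many small boxes. By compactness, if $r$ is small and $n$ is large, every $v$ with $\|h_n(\pi(v))-h\|<r$ lies in one of these boxes and satisfies $\sqrt n\,v^k\le C$. This proves the claim. The last assertion holds because the set in eq.(\ref{eq:local}) is contained in $\{K\le C/n\}$. (Q.E.D.)

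\vskip3mm\noindent
{\bf (Proof of Theorem \ref{Th:general})} Since $\beta_n\to\infty$, eq.(\ref{eq:local}) gives, for each $h\in\CC$ and all small $r$,
\begin{equation}\label{eq:rate}
\frac1{\beta_n}\log\frac{\varphi(\|h_n-h\|<r)}{\omega_n}\to-I(h).
\end{equation}
Such a ball contains a small ball around each of its points, so $I$ is lower semicontinuous. Thus $\Gamma$ is upper semicontinuous. Also $\Gamma(0)=0$, and $\Gamma(h)\to-\infty$ as $\|h\|\to\infty$. Hence a maximizer exists.

We prove uniqueness by a standard Gaussian argument (compare \cite{KP}). Fix $b\in H$ with mean zero. The function
\[
t\mapsto\max_{h\in\CC}\{\Gamma(h)+t\langle b,h\rangle\}
\]
is finite and convex. By Fubini's theorem, there is a fixed $t$ at which it is almost surely differentiable. The laws of $\xi+t\langle b,\cdot\rangle$ and $\xi$ are equivalent by the Cameron--Martin theorem, so it is almost surely differentiable at $0$. For each maximizer $h$ of $\Gamma$, the number $\langle b,h\rangle$ is a subgradient at $0$. Letting $b$ range over a countable dense set, we conclude that the maximizer $\hat h$ is unique. Since $I$ is constant on open rays, maximization along the ray of $\hat h$ gives
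\begin{equation}\label{eq:ray}
\xi(\hat h)=\|\hat h\|^2 .
\end{equation}

Next we show by Laplace's method that the posterior law of $h_n$ concentrates at $\hat h$. Fix a sample point at which $\xi_n\to\xi$ uniformly and $\hat h$ is unique. Lemma \ref{Le:tail}, with $Z=C\sqrt{\beta_n}\sup_\Theta|\xi_n|$, gives an $R$ such that the posterior probability of $\|h_n\|>R$ tends to zero. On $\{\|h_n\|\le R\}$, eq.(\ref{eq:basic}) gives uniformly
\[
\xi_n(h_n)-nK=\xi(h_n)-\frac12\|h_n\|^2+o(1).
\]
Fix $r>0$. On the compact set $F=\{h\in\CC;\ \|h\|\le R,\ \|h-\hat h\|\ge r\}$ we have $\Gamma\le\Gamma(\hat h)-3\eta$ for some $\eta>0$. Cover $F$ by finitely many open balls centered in $F$, each so small that eq.(\ref{eq:rate}) holds and that $\xi(h)-\|h\|^2/2$ varies on it by less than $\eta$. For large $n$, these balls contain all $h_n(w)$ with $\|h_n\|\le R$ and $\|h_n-\hat h\|\ge r$, since otherwise a subsequence would converge to an uncovered point of $F$. The integral of (\ref{eq:post}) over these $w$ is therefore at most
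\[
\omega_n\exp\bigl(\beta_n\{\Gamma(\hat h)-2\eta+o(1)\}\bigr).
\]
A small ball around $\hat h$ contributes at least $\omega_n\exp(\beta_n\{\Gamma(\hat h)-\eta-o(1)\})$. The ratio tends to zero, which proves the concentration.

The posterior moments of $\|h_n\|$ are bounded by Lemma \ref{Le:tail}. Hence $\bar h\to\hat h$ and $\xi_n(\bar h)\to\xi(\hat h)$. The theorem follows from eq.(\ref{eq:ray}) and (R). (Q.E.D.)

\subsection{Quasi-Regular Cases}

From now on the pair is quasi-regular and $\varphi>0$. The next two lemmas refine the factorization and the concentration at the origin used in \cite{YW}. There the coefficients of $f$ are written as functions of $u$. In general they depend on $w$ itself, and this dependence causes the transition at $\log\log n$.

\begin{Lemma}\label{Le:division}
On a centered box $Q\subset W$, there are smooth families of linear maps $A(w):\RR^g\to H$ and of symmetric matrices $J(w)$ such that
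\[
-f(\cdot,w)=A(w)u(w),\qquad K(w)=u(w)\cdot J(w)u(w).
\]
Uniformly for $w\in W_0\cap Q$, we have $\|A(w)t\|^2\asymp t\cdot J(w)t\asymp|t|^2$. If $w=0$ or $Q=W$, then $L_w=A(w)\RR^g$.
\end{Lemma}
(Proof) Let $Z_i$ be the operator that sets $w_i=0$, and let $D_j=\prod_{i\in B_j}(1-Z_i)$. For a smooth scalar or $H$-valued function $F$, the fundamental theorem of calculus shows that $D_jF$ is $u_j$ times a smooth function. If $F$ vanishes on $\{u=0\}$, then $\prod_j(1-D_j)F=0$, because each term sets at least one coordinate of each block to zero. Hence
\[
F=\sum_jD_j\prod_{i<j}(1-D_i)F=\sum_ju_jF_j
\]
with smooth $F_j$. This gives $A$, and also a representation $K=\sum_ju_jK_j$.

For $w\in W_0\cap Q$ and $t\in\RR^g$, by moving only the zero coordinates of $w$ we find $w_n\to w$ in $Q$ with $\sqrt n\,u(w_n)=t$. Since $K(w_n)=O(1/n)$, we get $\sum_jt_jK_j(w)=0$. Thus every $K_j$ vanishes on $W_0\cap Q$ and can be divided again, which gives $J$. Along the same sequence,
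\[
h_n(w_n)\to A(w)t,\qquad nK(w_n)\to t\cdot J(w)t .
\]
The remaining assertions follow from $\|f\|^2\asymp K\asymp|u|^2$. (Q.E.D.)

\begin{Lemma}\label{Le:volume}
{\rm(1)} Let $w\in W_0\cap Q$, and let $U$ be a sufficiently small box neighborhood of $w$ in $Q$. There is $c_U>0$ such that, for continuous $\psi$ with compact support and $N\to\infty$,
\[
\int_U\psi(\sqrt N\,u(w'))\,dw'=\Bigl(c_U\int\psi(t)dt+o(1)\Bigr)N^{-g/2}(\log N)^{d-g-|w|_0}.
\]
{\rm(2)} We have $\lambda=g/2$ and $m=d-g+1$. There is $c>0$ such that, for continuous $\Psi$ with bounded support in the cone over $\Theta$,
\[
\frac1{\omega_N}\int_W\Psi(h_N(w))\varphi(w)dw\to c\int_{L_0}\Psi(h)dh .
\]
\end{Lemma}
(Proof) The image of Lebesgue measure on $\prod_{i=1}^s[-r_i,r_i]$ under the product of the coordinates has density
\[
\frac{2^{s-1}}{(s-1)!}\Bigl(\log\frac{r_1\cdots r_s}{|t|}\Bigr)^{s-1}\qquad(|t|<r_1\cdots r_s),
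\]
by induction on $s$. Apply this to the $s_j\ge1$ coordinates of $B_j$ that vanish at $w$. The other coordinates stay away from zero on $U$. Since $\sum_j(s_j-1)=d-g-|w|_0$, dominated convergence gives (1).

For $w=0$, the calculation applies to every centered box, and the constant does not depend on the box. As $W$ is bounded, the part of $\{\sqrt N|u|\le C\}\cap W$ outside any neighborhood of the origin has volume $o(N^{-g/2}(\log N)^{d-g})$. Near the origin, $h_N=A(w)\sqrt N\,u$, and $A$ and $\varphi$ are continuous. Hence the integral in (2), divided by $N^{-g/2}(\log N)^{d-g}$, converges to a positive multiple of $\int\Psi(A(0)t)dt$. Comparison with Theorem \ref{Th:standard} identifies $\lambda$ and $m$. (Q.E.D.)
\vskip3mm

When $\beta_n\to0$, any bias of the posterior is magnified. The following cancellation controls it.

\begin{Lemma}\label{Le:bias}
If $W$ is a centered box, the mean of $h_N$ under the density proportional to $e^{-NK}\varphi$ has norm $O(N^{-1/2})$.
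\end{Lemma}
(Proof) Choose $c>0$ such that $J(w)$ is uniformly positive definite on $W'=W\cap\{|u|\le c\}$. The complement of $W'$ contributes an exponentially small amount. On $W'$, the numerator of the mean is the integral of $\Phi(w,\sqrt N\,u(w))$, where
\[
\Phi(w,t)=A(w)t\;e^{-t\cdot J(w)t}\varphi(w)
\]
is odd in $t$. For fixed $t$, decompose $\Phi=\sum_S\Phi_S$ over $S\subset\{1,\dots,d\}$, where $\Phi_S$ is odd in $w_i$ for $i\in S$ and even in the other coordinates. The set $W'$ is stable under multiplication of coordinates by numbers in $[-1,1]$. Hence the fundamental theorem of calculus gives
\[
\|\Phi_S(w,t)\|\le Ce^{-c'|t|^2}\prod_{i\in S}|w_i| .
\]
There are three cases.
\begin{itemize}
\item If $S$ is empty, change the sign of one coordinate in each block. This reverses $u$, so the integral of $\Phi_S(w,\sqrt N\,u)$ vanishes.
\item If some block meets both $S$ and its complement, change the signs of one coordinate of each kind in that block. This preserves $u$ and reverses $\Phi_S$, so the integral again vanishes.
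\item Otherwise $S$ contains a whole block, and $\prod_{i\in S}|w_i|\le C|u|$. By eq.(\ref{eq:double}), the integral is $O(N^{-1/2}\Vol(1/N))$.
\end{itemize}
The denominator of the mean is at least $e^{-1}\Vol(1/N)$. (Q.E.D.)

\vskip3mm\noindent
{\bf (Proof of Main Theorem (1))} By passing to subsequences, we may assume that $\beta_n\to\beta_*\in[0,\infty]$.

Let $\beta_*=\infty$, so that $\tau=\sigma=0$. By Lemma \ref{Le:volume} (2), the mass in eq.(\ref{eq:local}) has order $\omega_n$ if $h\in L_0$, and is $o(\omega_n)$ otherwise. Thus $I=0$ on $L_0$ and $I=\infty$ elsewhere. Theorem \ref{Th:general} applies with $\hat h=P_0\xi$, and $\|P_0\xi\|^2$ has the law $\chi_g^2$.

Let $\beta_*<\infty$. For $0\le s\le1$, let $\EE_s$ refer to the density proportional to
\[
\exp\bigl(-NK+s\sqrt{\beta_n}\,\xi_n(h_N)\bigr)\varphi .
\]
The posterior is $\EE_1$. Since $N\to\infty$, Lemmas \ref{Le:tail} and \ref{Le:volume} (2) show that the law of $h_N$ under $\EE_s$ converges, with all moments, to the normal law on $L_0$ with mean $s\sqrt{\beta_*}P_0\xi$ and identity covariance. If $\beta_*>0$, then $h_n=\beta_n^{-1/2}h_N$ gives $\bar h\to P_0\xi$ and $\xi_n(\bar h)\to\|P_0\xi\|^2$, so (R) applies.

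If $\beta_*=0$, differentiation in $s$ gives
\begin{equation}\label{eq:hot}
\bar h=b_n+\int_0^1\mathrm{Cov}_s(h_N,\xi_n(h_N))ds,\qquad
\xi_n(\bar h)=\xi_n(b_n)+\int_0^1\Var_s[\xi_n(h_N)]ds,
\end{equation}
where $b_n=\beta_n^{-1/2}\EE_0[h_N]$ is not random. By Lemma \ref{Le:bias},
\[
\|b_n\|=O\Bigl(\frac1{\sqrt n\,\beta_n}\Bigr)\to0,\qquad \EE[\xi_n(b_n)^2]\le\|b_n\|^2 .
\]
By Lemma \ref{Le:tail}, the integrands in eq.(\ref{eq:hot}) are bounded by a fixed polynomial in $\sup_\Theta|\xi_n|$. By the normal limit, they converge to $P_0\xi$ and $\|P_0\xi\|^2$ respectively. Thus (R) applies again. (Q.E.D.)

\vskip3mm\noindent
{\bf (Proof of Main Theorem (2))} For $h\in\CC$, the set $W_h=\{w\in W_0;\ h\in L_w\}$ is compact by Lemma \ref{Le:division}. If $r$ is small and $n$ is large, every $w'$ with $\|h_n(w')-h\|<r$ lies near $W_h$ and satisfies $\sqrt n|u(w')|\le C$. Conversely, if $h=A(w)t$ with $w\in W_h$, then $\|h_n(w')-h\|<r$ whenever $w'$ is near $w$ and $\sqrt n\,u(w')$ is near $t$. Covering $W_h$ by finitely many small boxes and using Lemma \ref{Le:volume} (1), we obtain
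\[
\lambda(h)=\frac g2,\qquad m(h)=m-\min_{w\in W_h}|w|_0 .
\]
Hence $I(h)=\min_{w\in W_h}|w|_0/\tau$. On $L_w$, the function $\xi(h)-\|h\|^2/2$ attains its maximum $\|P_w\xi\|^2/2$ at $P_w\xi$. It follows that $\hat h=P_{\hat w}\xi$ for every maximizer $\hat w$, and Theorem \ref{Th:general} gives the formula for $\gamma(\tau)$.

If all $L_w$ coincide, then $\hat h=P_0\xi$. Otherwise choose $w$ with $L_w\ne L_0$. The form $\|P_w\xi\|^2-\|P_0\xi\|^2$ is unbounded above on $L_w+L_0$, on which $\xi$ is a standard normal vector. It therefore exceeds $2|w|_0/\tau$ with positive probability. The inequality $\|P_{\hat w}\xi\|\ge\|P_0\xi\|$ always holds, and it is strict on this event. Hence $\gamma(\tau)>g/2$. (Q.E.D.)

\vskip3mm\noindent
{\bf (Proof of Main Theorem (3))} Put $z=y-R(x,0)$ and $\Delta=R(x,w)-R(x,0)$. Then $f=-z\Delta+\Delta^2/2$ and $2K=\|\Delta\|^2$. Since $\Delta=-\EE[zf\,|\,x]$, the quotient $|\Delta|/\sqrt K$ is dominated by a function of $x$ with all moments. If $N\to\infty$, the normal limit in the proof of (1) shows that
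\begin{equation}\label{eq:NK}
2N\EE_w[K]\to g\quad\mbox{in probability.}
\end{equation}

Let $\alpha=0$. Under the predictive distribution, $z^2$ has mean $1+2\EE_w[K]$ and a bounded second moment. By the Cauchy--Schwarz inequality, $\EE_w[K]$ is at most a constant times the Hellinger distance between $q$ and the predictive distribution. Hence $G_n\ge c(\EE_w[K])^2$. Along subsequences with $N\to\infty$, eq.(\ref{eq:NK}) and $n/N^2\to\infty$ give $nG_n\to\infty$ in probability. Along subsequences with bounded $N$, the posterior is comparable to the prior with probability tending to one, and the same conclusion holds. Since $G_n\ge0$, we get $n\EE[G_n]\to\infty$.

Let $\alpha>0$, so that $\eps^2\asymp n^{-1/2}$. Eq.(\ref{eq:hot}) remains valid with $b_n$ bounded, so $\|\mu_1\|=O_*(\eps^2)$. By eq.(\ref{eq:cum}), $\|\ell\|=O_*(\eps^2)$, $\EE_X[\ell^6]=O_*(\eps^6)$, and
\[
\ell=-z\,\EE_w[\Delta]-\frac{z^2-1}2\Var_w[\Delta]+\frac12(\EE_w[\Delta])^2+O_*(\eps^3).
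\]
The three explicit terms are orthogonal in $H$. Since $\EE_X[e^{-\ell}]=1$,
\[
G_n=\EE_X[e^{-\ell}-1+\ell]\ge\frac12\|\ell\|^2-\frac16\EE_X|\ell|^3 ,
\]
and $\EE_X|\ell|^3\le\|\ell\|^{3/2}(\EE_X[\ell^6])^{1/4}=O_*(\eps^{9/2})$. Also $\|\Var_w\Delta\|\ge2\EE_w[K]-\|\EE_w\Delta\|^2$. Therefore
\[
nG_n\ge\frac n2\|\EE_w\Delta\|^2+\frac n4\bigl(2\EE_w[K]-\|\EE_w\Delta\|^2\bigr)^2+O_*(\eps^{1/2}).
\]
The second term tends to $g^2/(4\alpha^2)$ in probability, by eq.(\ref{eq:NK}) and $\|\EE_w\Delta\|\le\|\mu_1\|$.

For the first term, let $\Pi$ be the orthogonal projection of $H$ onto the functions $z\,k(x)$. Then $\sqrt n\,z\,\EE_w[\Delta]=\Pi\bar h$, and $\Pi$ fixes $L_0$ because $\|\Delta^2\|=O(K)$. By eq.(\ref{eq:hot}),
\[
n\EE\|\EE_w\Delta\|^2=\EE\|\Pi b_n+P_0\xi\|^2+o(1)\ge g+o(1).
\]
Fatou's lemma for the second term completes the proof. (Q.E.D.)

\section{Discussion}

We comment on the structure of the results, and then on their use.

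\subsection{Theoretical point of view}

Table.1 summarizes the temperature ranges. At low temperature, a direction $h$ gains a factor $\exp(\beta\{\xi(h)-\|h\|^2/2\})$ from the data, and loses a power of $\log n$ or of $n$ from the prior. The cost $\lambda(h)\log n-(m(h)-1)\log\log n$ has the form of Watanabe's free energy, which is also the basis of the singular BIC \cite{DP}. Here it selects among the tangent directions of a single model. In a quasi-regular case on a centered box all directions have the same threshold, so only the multiplicities compete.

\begin{table}[tb]
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$\beta_n$ & quasi-regular (box) & general singular\\
\hline
$n^{-1/2}\ll\beta_n\ll1$ & $g/2$ & not treated\\
fixed & $g/2$ \cite{YW} & eq.(\ref{eq:fixed}) \cite{States}\\
$1\ll\beta_n\ll\log\log n$ & $g/2$ & only $h$ with pair $(\lambda,m)$\\
$\tau\log\log n$ & $\gamma(\tau)$ & $\lambda(h)=\lambda$, penalty $(m-m(h))/\tau$\\
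$\sigma\log n$ & $\gamma(\infty)$ & penalty $(\lambda(h)-\lambda)/\sigma$\\
$\beta_n\gg\log n$ & $\gamma(\infty)$ & maximum likelihood\\
\hline
\end{tabular}
\end{center}
\caption{The limit of $n\EE[G_n]$ and the rule that determines it}
\end{table}

Two questions remain open. We proved the necessity of $\beta_n\gg n^{-1/2}$ only for Gaussian regression. Also, our statements on $\nu_n$ require $\beta_n=O(n^{1/2-c})$, although those on $G_n$ and $T_n$ allow arbitrarily fast growth.

\subsection{Practical point of view}

By Lemmas \ref{Le:errors} and \ref{Le:nu}, the relation on which WAIC rests,
\[
\EE[G_n]=\EE[T_n]+\frac{\beta_n}n\EE[V_n]+o\Bigl(\frac1n\Bigr),
\]
holds in general singular cases whenever $\inf\beta_n>0$ and $\beta_n=O(n^{1/2-c})$. It thus survives both transitions.

It was proposed in \cite{YW} to test Markov chain Monte Carlo methods against the value $g/2$. Our results suggest some care when such a test is run at low temperature, because $\log\log n$ is only about $2.6$ for $n=10^6$. At temperatures on this scale, a deviation from $g/2$ may belong to the exact posterior and need not be an error of the sampler.

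\section{Conclusion}

We extended the equality of the two birational invariants in quasi-regular cases from fixed temperatures to the sharp range $n^{-1/2}\ll\beta_n\ll\log\log n$, and computed the errors beyond its upper end. For general analytic singular models, we proved that the generalization and training errors are symmetric whenever $\beta_n\to\infty$. Their coefficient is given by a projection onto the tangent cone, penalized by local thresholds and multiplicities.

\end{document}
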